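# What projections cannot see: a dimension-free converse to Prékopa's theorem and a limit on universal tests for log-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A test that checks log-concavity through projections cannot detect a density whose projections are all log-concave. Dunn, Gangrade, Wasserman and Ramdas showed that such a density need not be log-concave. We determine how far from log-concave it can be. If all $(d-1)$-dimensional projections of a density on $\mathbb R^d$, $d\ge2$, are log-concave, then its Rényi divergence of order $p\in[1,2)$ from the log-concave class is at most $C\log\{e/(2-p)\}$, with $C$ universal. An explicit density attains this order in every dimension and has infinite divergence at $p=2$. No bound holds for projections of dimension $d-2$. We deduce that universal likelihood ratio tests with equal splits have power at most $\alpha+C/n$ against every density with log-concave $(d-1)$-dimensional projections, whenever $2d+2\le n\le(cd)^{d/4}$. This covers the full-dimensional oracle test and its averages with projection tests. A different valid test, designed for our explicit density, detects it with a sample size that does not depend on $d$.

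## 1 Introduction

Log-concavity is a common shape constraint, and it is natural to test it before relying on it. Dunn et al. (2021) use the universal inference method of Wasserman et al. (2020) to obtain tests that are valid in finite samples. Their scalable tests examine one-dimensional projections of the data. These tests rest on the theorem of Prékopa (1973) that projections preserve log-concavity.

The converse of Prékopa's theorem is false. For every $d\ge2$, Theorem 4 of Dunn et al. gives a normal scale mixture that is not log-concave, although all of its lower-dimensional projections are. In their bivariate simulation, the projection tests never reject such a mixture. The full-dimensional tests do little better, with power about $0.13$ at level $0.10$ and $n=1600$. As a safeguard, the authors suggest averaging the projected and full-dimensional statistics. This leaves two questions. How far from log-concave can such an example be? And does the safeguard detect the worst examples?

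Geometers have also studied the converse. Figalli and Jerison (2014) prove that a set of finite perimeter with log-concave hyperplane marginals is convex. They observe that the analogous statement for functions fails, by slightly perturbing the indicator of a ball. Xu and Yang (2025) study converses that involve additional convex weights, and they give a perturbative counterexample in the plane. These counterexamples are close to log-concave, and Section 3.1 shows that the same is true of the scale mixtures when $d$ is large. We know of no earlier bound on the distance to log-concavity.

Let $\mathcal F_d$ be the class of log-concave densities on $\mathbb R^d$. Let $\mathcal F_{d,k}$ be the class of densities on $\mathbb R^d$ whose $k$-dimensional orthogonal projections all have log-concave densities. Then
$$\mathcal F_d\subset\mathcal F_{d,d-1}\subset\dots\subset\mathcal F_{d,1}.$$
The Rényi divergence of order $p>1$ is $R_p(f\|g)=(p-1)^{-1}\log\int f^pg^{1-p}$, and $R_1$ is the Kullback–Leibler (KL) divergence. We write $\mathrm{TV}$ for total variation distance. The quantities $R_p(f\|\mathcal F_d)$ and $\mathrm{TV}(f,\mathcal F_d)$ are infima over $g\in\mathcal F_d$. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

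**Theorem 1.** *Let $d\ge2$.*

*(a) For $1\le p<2$,*
$$\frac17\log\frac e{2-p}\;\le\;\sup_{f\in\mathcal F_{d,d-1}}R_p(f\|\mathcal F_d)\;\le\;C\log\frac e{2-p}.$$
*For $p\ge2$, the supremum is infinite.*

*(b) We have $1/8\le\sup_{f\in\mathcal F_{d,d-1}}\mathrm{TV}(f,\mathcal F_d)\le1-c$.*

*(c) If $1\le k\le d-2$, then $\sup_{f\in\mathcal F_{d,k}}\mathrm{TV}(f,\mathcal F_d)=1$, and $\sup_{f\in\mathcal F_{d,k}}R_p(f\|\mathcal F_d)=\infty$ for all $p\ge1$.*

Thus the example of Dunn et al. can be improved to a constant KL divergence, and no further, however large the dimension. The upper bound is the main contribution. It also answers the second question: at sample sizes up to $(cd)^{d/4}$, the safeguard has essentially no power against any member of $\mathcal F_{d,d-1}$.

Section 2 constructs the log-concave approximation behind the upper bound. Section 3 gives the examples behind the lower bounds. Section 4 derives the consequence for universal tests. Complete proofs are in Appendix A.

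## 2 Finding a Nearby Log-concave Density

### 2.1 Conditional Halfspace Depth

The halfspace depth of a point $t$ under a distribution $\mu$ on $\mathbb R^2$ is
$$D(t)=\inf_{\|u\|=1}\mu\{x:u^Tx\ge u^Tt\}.$$
Nagy et al. (2019) survey its connections with convex geometry.

Suppose $X$ has density $f$ on $\mathbb R^d$, and write $X=(T,Z)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $f_0$ be the density of $Z$. Let $D_z$ be the depth function of the conditional law of $T$ given $Z=z$. (If $d=2$, then $z$ is absent and $f_0=1$.) Our approximation is
$$g_\varepsilon(t,z)\propto f_0(z)\,D_z(t)^{\varepsilon/4}.\tag{1}$$

### 2.2 Result and Proof Sketch

Only a one-parameter family of hyperplane projections is needed.

**Theorem 2.** *Suppose $(T,Z)$ has density $f$, and $(u^TT,Z)$ has a log-concave density for every unit vector $u\in\mathbb R^2$. For $0<\varepsilon\le1/2$, formula (1) defines a log-concave density up to a null set, and*
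$$\int f^{2-\varepsilon}g_\varepsilon^{\varepsilon-1}\le C\varepsilon^{-9}.$$

*Proof sketch.* The function $f_0(z)D_z(t)$ is an infimum of tail integrals of hyperplane marginals, so it is log-concave. Hence $g_\varepsilon$ is log-concave as well. Two estimates compare it with $f$.

**Each planar section is spread out.** The conditional law of $T$ has log-concave marginals. They are Lipschitz away from their tails, so Fourier inversion bounds the conditional density in $L^2$ wherever the depth is not small. A polygonal approximation shows that points of small depth carry little mass.

**The sections have comparable areas.** The marginal of $z$ under $g_\varepsilon$ is roughly $f_0(z)$ times the area of the conditional covariance ellipse. The width and the longest vertical chord of this ellipse are comparable to concave functions on a space with one extra coordinate. Under a log-concave law, the moments of a positive concave function are comparable, with constants independent of the dimension.

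## 3 Example: Densities with Log-concave Projections

### 3.1 Normal Scale Mixtures Approach Log-concavity

Let $f_{d,\sigma}$ be the density of $\frac12N(0,I_d)+\frac12N(0,\sigma^2I_d)$, with $\sigma>1$. Appendix A.2 of Dunn et al. shows that it is log-concave exactly when $\sigma\le\tau_d$. Here $\tau_d$ is the root of the increasing function
$$M(d,\sigma)=\frac{2(d+1)\log\sigma+2\operatorname{arcsinh}(\sigma-\sigma^{-1})}{1-\sigma^{-2}}-\frac{1+\sigma^{-2}+2\sigma^{-1}\sqrt{1+(\sigma-\sigma^{-1})^2}}{(1-\sigma^{-2})^2}.$$
Their examples take $\tau_d<\sigma<\tau_{d-1}$.

For fixed $a>0$, we have $M(d,e^{a/\sqrt d})/d\to1-a^{-2}$. Therefore $\sqrt d\log\tau_d\to1$, and $\log(\sigma/\tau_d)=o(d^{-1/2})$ in these examples. Convexity of the KL divergence gives
$$R_1(f_{d,\sigma}\|f_{d,\tau_d})=O\{d\log^2(\sigma/\tau_d)\}\to0.$$

### 3.2 A Density with Uniform Projections

Consider the density
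$$f^\circ(x)\propto(1-\|x\|^2)^{-1/2}\,\mathbf 1\{\|x\|<1\}.$$
Since $\int_{-r}^r(r^2-s^2)^{-1/2}ds=\pi$ for all $r>0$, each hyperplane projection of $f^\circ$ is uniform on a ball. Hence $f^\circ\in\mathcal F_{d,d-1}$. This property is classical, and for $d=2$ it is Archimedes' theorem on zones of a sphere. The next result, combined with Theorem 2, shows that $f^\circ$ is extremal up to a constant factor.

**Proposition 1.** *For $d\ge2$, we have $\mathrm{TV}(f^\circ,\mathcal F_d)\ge1/8$, $R_1(f^\circ\|\mathcal F_d)\ge1-\log2$, and $R_2(f^\circ\|\mathcal F_d)=\infty$. For $1<p<2$,*
$$R_p(f^\circ\|\mathcal F_d)\ge\frac1{p-1}\log\frac1{2-p}-\log2.$$

### 3.3 Counterpoint: Removing Two Dimensions

The same classical fact shows that Theorem 2 has no analogue for smaller projections.

**Proposition 2.** *Let $d\ge3$. Let $f_s$ be the density of $U+sG$, where $U$ is uniform on the unit sphere of $\mathbb R^d$ and $G\sim N(0,I_d)$ is independent. Then $f_s\in\mathcal F_{d,d-2}$ for all $s>0$, and $\mathrm{TV}(f_s,\mathcal F_d)\to1$ as $s\to0$.*

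In particular, the alternatives hidden from one-dimensional projections lie at bounded KL divergence from $\mathcal F_d$ when $d=2$, but not when $d\ge3$.

## 4 Theoretical Power when All Projections are Log-concave

### 4.1 Assumptions

Let $Y_1,\dots,Y_n$ be iid with density $f^*$, where $n=2m$ and $m\ge d+1$. Partition the indices, independently of the data, into halves $\mathcal D_0$ and $\mathcal D_1$. Choose a subspace $V\subseteq\mathbb R^d$ and a density $\hat f_1$ on $V$. Both choices may use the data in $\mathcal D_1$, independent randomness, and knowledge of $f^*$. Write $P_V$ for the projection onto $V$. Let $\hat f_0$ be the log-concave maximum likelihood estimator (MLE) of the projected data in $\mathcal D_0$. The corresponding split statistic is
$$\prod_{i\in\mathcal D_0}\frac{\hat f_1(P_VY_i)}{\hat f_0(P_VY_i)}.\tag{2}$$

**Assumption 1.** *The statistic $T_n$ is a weighted average, with fixed weights, of finitely many statistics of the form (2).*

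The universal test rejects when $T_n\ge1/\alpha$. Assumption 1 covers the full-dimensional and random projection tests of Dunn et al., with any numerator and any number of subsamples. It also covers their averages. The axis-aligned test rejects only when the average of its $d$ statistics is at least $1/\alpha$, so our bound applies to it too.

### 4.2 Result and Proof Sketch

**Theorem 3.** *Suppose Assumption 1 holds and $2d+2\le n\le(cd)^{d/4}$. Then for every $f^*\in\mathcal F_{d,d-1}$ and $\alpha\in(0,1)$,*
$$\mathbb P(T_n\ge1/\alpha)\le\alpha+C/n.$$

*Proof sketch.* The projected statistics have expectation at most one. By Theorem 2, $f^*$ fits the data better than some log-concave $g$ by at most a constant per observation. On the other hand, the log-concave MLE shrinks the sample covariance, a fact that Chen and Samworth (2013) use for testing. We show that the shrinkage is large enough to put the MLE far from $g$. This forces its likelihood above that of $f^*$, which is all that the usual proof of validity requires.

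The difficulty need not come from the testing problem itself. Like the full oracle test, the following test is designed for a known alternative.

**Proposition 3.** *For all $d\ge2$ and even $n$, some test has type I error at most $e^{-n/512}$ over $\mathcal F_d$ and power at least $1-2e^{-n/512}$ against $f^\circ$.*

## 5 Conclusion

Log-concavity of all hyperplane projections forces a density to lie within a universal KL divergence of the log-concave class. This extends to Rényi divergences exactly for orders below two, and it fails once two dimensions are removed. It also shows that the low power observed by Dunn et al. is shared, in high dimensions, by every counterexample of their kind.

Several questions remain. We have not found the best constants in Theorem 1 or the best exponent in Theorem 3. Theorem 2 assumes exactly log-concave projections, so it gives no finite-sample power guarantee for tests on hyperplanes. Finally, it would be useful to have a general-purpose valid test that shares the dimension-free behavior in Proposition 3.

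## Appendix A: Proofs of Theoretical Results

We use Prékopa's theorem in the form that integrating out variables of a log-concave function gives a log-concave function. We also use that log-concave densities are bounded and decay exponentially. Finally, a real random variable $S$ with mean zero, variance one and log-concave density $q$ satisfies
$$12^{-1/2}\le\sup q\le1,\qquad\mathbb P(S\ge0)\ge1/e,\qquad\mathbb P(|S|\ge a)\le e^{1-a}\quad(a\ge0).\tag{3}$$
The lower bound on $\sup q$ holds for any density of unit variance. For the rest, see Lovász and Vempala (2007, Section 5).

### A.1 The Dimension-free Converse

*Proof of Theorem 2.* Put $\gamma=1-\varepsilon$ and $\beta=\varepsilon/4$. We take $f_0$ to be a log-concave version of the density of $Z$.

**Step 1:** *Show that $f_0(z)D_z(t)$ has a log-concave version.*

Let $\mathcal U$ be a countable dense set of unit vectors in $\mathbb R^2$ that contains $e_1$. For $u\in\mathcal U$, let $f_u$ be a log-concave density of $(u^TT,Z)$. Define
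$$H(t,z)=\inf_{u\in\mathcal U}\int_0^\infty f_u(u^Tt+a,z)\,da.$$
Each integral is log-concave in $(t,z)$ by Prékopa's theorem, so $H$ is log-concave.

By Fubini's theorem, almost every $z$ with $f_0(z)>0$ has two properties. First, $q_z=f(\cdot,z)/f_0(z)$ is a density. Second, its marginal in each direction $u\in\mathcal U$ is $f_u(\cdot,z)/f_0(z)$. We call such $z$ regular.

Log-concave laws are closed under weak limits, so for regular $z$ all one-dimensional marginals of $q_z$ are log-concave. The $q_z$-probability of a half-plane through $t$ is continuous in its direction. Hence
$$H(t,z)=f_0(z)D_z(t)\qquad\text{for all $t$ and all regular $z$.}\tag{4}$$

**Step 2:** *State the two estimates.*

For regular $z$, the covariance matrix $\Sigma_z$ of $q_z$ is finite and nonsingular. Put $A(z)=(\det\Sigma_z)^{1/2}$. The following lemmas are proved in Sections A.2 and A.3.

**Lemma 1.** *Let $q$ be a density on $\mathbb R^2$ with mean zero, identity covariance and log-concave one-dimensional marginals. Its depth function satisfies*
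$$1/e-\|t\|\le D(t)\le e^{1-\|t\|},\tag{5}$$
*and $\int q^{1+\gamma}D^{-\beta}\le C\varepsilon^{-3}$.*

**Lemma 2.** *Under the assumptions of Theorem 2, $\{\mathbb EA(Z)\}^\gamma\;\mathbb E\{A(Z)^{-\gamma}\}\le C\varepsilon^{-4}$.*

**Step 3:** *Combine the estimates.*

Depth is affine invariant and at most one. Standardizing $q_z$ and applying Lemma 1 therefore gives
$$\int D_z^\beta\,dt\le C\varepsilon^{-2}A(z),\qquad\int q_z^{1+\gamma}D_z^{-\beta\gamma}\,dt\le C\varepsilon^{-3}A(z)^{-\gamma}.$$
The function $f_0^{1-\beta}H^\beta$ is log-concave, and by (4) it equals $f_0D_z^\beta$ almost everywhere. Its integral $N$ is positive and at most $C\varepsilon^{-2}\mathbb EA(Z)$, which is finite by Lemma 2. So $g_\varepsilon$ is a log-concave density, and
$$\int f^{1+\gamma}g_\varepsilon^{-\gamma}=N^\gamma\int f_0(z)\int q_z^{1+\gamma}D_z^{-\beta\gamma}\,dt\,dz\le C\varepsilon^{-5}\{\mathbb EA(Z)\}^\gamma\,\mathbb E\{A(Z)^{-\gamma}\}.$$
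By Lemma 2, this is at most $C\varepsilon^{-9}$. $\square$

### A.2 Planar Sections are Spread Out

*Proof of Lemma 1.* Let $\mu$ be the law with density $q$, and let $q_u$ be its marginal density in direction $u$. By (3), $q_u\le1$, so $D$ is 1-Lipschitz. The bounds (5) also follow from (3).

**Step 1:** *Show that $\mu(D<\eta)\le C\eta^{1/3}$ for $0<\eta\le1$.*

This is a cap covering argument in the spirit of Bárány and Larman (1988). We may assume $\eta\le1/4$. Let $c_u$ be the upper $\eta$-quantile of $q_u$. Then
$$K:=\{D\ge\eta\}=\bigcap_u\{t:u^Tt\le c_u\}.$$
By (5), this closed convex set contains the disc of radius $1/10$. It lies in the disc of radius $\log(e/\eta)$.

Let $J$ be a closed half-plane disjoint from $K$. The constraints for $u=\pm e_1,\pm e_2$ define a compact set, so finitely many of the constraints are already incompatible with $J$. By Helly's theorem, at most three sets among these half-planes and $J$ have empty intersection. Since $K\neq\varnothing$, one of them is $J$. Thus $J$ is covered by two half-planes of mass $\eta$, and $\mu(J)\le2\eta$.

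A planar convex body in a disc of radius $R\ge\eta$ contains a convex polygon with at most $C\sqrt{R/\eta}$ sides and Hausdorff distance at most $\eta$ from the body (Bronshtein and Ivanov, 1975). Apply this to $K$. The half-plane beyond any side consists of a strip of width $\eta$ and an open half-plane disjoint from $K$. It therefore has mass at most $3\eta$. These half-planes cover $K^c$, so
$$\mu(D<\eta)\le C\sqrt{\eta\log(e/\eta)}\le C\eta^{1/3}.$$

**Step 2:** *Split each marginal into a Lipschitz part and a tail part.*

Fix $0<\eta\le1$ and put $\delta=\eta^2/4$. Let $F_u$ be the distribution function of $q_u$, and let $Q_u=\min(F_u,1-F_u)$. Define
$$\chi_u=\min\{1,(Q_u/\delta-1)_+\},\qquad a_u=q_u\chi_u,\qquad b_u=q_u-a_u.$$
Then $b_u\ge0$ vanishes outside $\{Q_u\le2\delta\}$, and $\int b_u\le4\delta$.

The function $a_u$ has compact support in the interior of the support of $q_u$, so it is Lipschitz. Bounding $\log q_u$ by a tangent line gives $|(\log q_u)'|\le q_u/Q_u$ almost everywhere in that interior. Since $q_u\le1$ and $|\chi_u'|\le q_u/\delta$, we obtain $|a_u'|\le2q_u/\delta$. Hence $\int|a_u'|^2\le4\delta^{-2}$. Also $\int|a_u'|\le4$, because $q_u$ and $\chi_u$ are unimodal and bounded by one.

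The Fourier transform $\hat a_u(r)=\int a_u(s)e^{-irs}ds$ therefore satisfies $|\hat a_u(r)|\le\min(1,4/|r|)$ and $\int r^2|\hat a_u|^2\le C\delta^{-2}$. Splitting the next integral at $|r|=\delta^{-2}$ yields
$$\int|r|\,|\hat a_u(r)|^2dr\le C\log(e/\eta).\tag{6}$$

**Step 3:** *Show that $\int_{\{D>\eta\}}q^2\le C\log^2(e/\eta)$.*

Let $\psi$ be a real smooth function with compact support in the open set $\{D>\eta\}$. Let $\psi_u$ be its marginal in direction $u=(\cos\theta,\sin\theta)$. Since $\hat q(ru)=\hat q_u(r)$ and $\hat\psi(ru)=\hat\psi_u(r)$, Fourier inversion in polar coordinates gives
$$\int q\psi=\frac1{4\pi^2}\int_0^\pi\!\int_{\mathbb R}|r|\,\{\hat a_u(r)+\hat b_u(r)\}\,\overline{\hat\psi_u(r)}\,dr\,d\theta.$$
By (6), Cauchy–Schwarz and Plancherel's theorem, the terms with $a_u$ contribute at most $C\sqrt{\log(e/\eta)}\,\|\psi\|_2$.

On the support of $\psi_u$ we have $Q_u>\eta$. Since $Q_u$ is 1-Lipschitz, the supports of $b_u$ and $\psi_u$ are at least $\eta-2\delta\ge\eta/2$ apart. Away from the origin, the Fourier multiplier $|r|$ has convolution kernel $-1/(\pi s^2)$. Thus
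$$\left|\int|r|\,\hat b_u\overline{\hat\psi_u}\,dr\right|=2\left|\iint\frac{b_u(s)\psi_u(s')}{(s-s')^2}\,ds\,ds'\right|\le\frac{C\delta}{\eta^2}\|\psi\|_1\le C\log(e/\eta)\|\psi\|_2.$$
The last step uses that $\{D>\eta\}$ lies in a disc of radius $\log(e/\eta)$. We conclude that $|\int q\psi|\le C\log(e/\eta)\|\psi\|_2$, and the claim follows by duality.

**Step 4:** *Sum over levels of depth.*

We have $D\le1/2$, and $\mu(D=0)=0$ by Step 1. So the sets $S_j=\{2^{-j-1}<D\le2^{-j}\}$, $j\ge1$, carry all the mass. Write $q^{1+\gamma}=q^\varepsilon(q^2)^\gamma$. Hölder's inequality and Steps 1 and 3 give
$$\int q^{1+\gamma}D^{-\beta}\le\sum_{j\ge1}2^{(j+1)\varepsilon/4}\mu(S_j)^\varepsilon\Big(\int_{S_j}q^2\Big)^\gamma\le C\sum_{j\ge1}j^22^{-j\varepsilon/12}\le C\varepsilon^{-3}.\qquad\square$$

### A.3 The Sections have Comparable Areas

We first record a standard estimate of the type introduced by Berwald (1947).

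**Lemma 3.** *Let $\nu$ be a probability measure with a log-concave density. Let $\varphi$ be a concave function with values in $[0,\infty]$ on a convex set of full measure, with $0<\varphi<\infty$ almost surely. There is $a>0$ such that*
$$\nu(\varphi\ge a)\ge\tfrac12,\qquad\mathbb E_\nu\varphi^4\le Ca^4,\qquad\mathbb E_\nu\varphi^{-\gamma}\le\frac{a^{-\gamma}}{1-\gamma}\quad(0<\gamma<1).$$

*Proof.* By Prékopa's theorem, $\Psi(x)=\nu(\varphi\ge x)$ is log-concave, and $\Psi(0)=1$. Let $a=\sup\{x:\Psi(x)\ge1/2\}$, so that $\Psi(a)\ge1/2>\Psi(2a)$. Log-concavity gives $\Psi(x)\le2^{-x/(2a)}$ for $x\ge2a$, which bounds the fourth moment. It also gives $\Psi(\delta a)\ge2^{-\delta}\ge1-\delta$ for $0<\delta<1$. Hence $\varphi/a$ stochastically dominates a uniform variable on $(0,1)$, which bounds the negative moment. $\square$

*Proof of Lemma 2.* If $d=2$, then $A$ is constant, so assume $d\ge3$. For regular $z$, put $\sigma_1(z)=\{(\Sigma_z)_{11}\}^{1/2}$ and $\sigma_2(z)=A(z)/\sigma_1(z)$. The ellipse $E_z=\{t:t^T\Sigma_z^{-1}t\le1\}$ has horizontal width $2\sigma_1$, and its longest vertical chord has length $2\sigma_2$.

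**Step 1:** *Compare $\sigma_1$ and $\sigma_2$ with concave functions.*

The set $\{(t,z,s):H(t,z)\ge e^{-s}\}$ is convex. Let $K(z,s)\subset\mathbb R^2$ be its section at $(z,s)$. On the convex set where the section is nonempty, let $\varphi_1(z,s)$ be its horizontal width. Let $\varphi_2(z,s)$ be the supremum of the lengths of its vertical chords. The section at a convex combination of two points contains the same Minkowski combination of their sections. So $\varphi_1$ and $\varphi_2$ are concave.

Suppose $z$ is regular and $r:=s-\log\{4/f_0(z)\}\ge0$. By (4), $K(z,s)=\{D_z\ge e^{-r}/4\}$. By (5), a translate of this set lies between $E_z/10$ and $(3+r)E_z$. Therefore
$$\sigma_i/5\le\varphi_i\le2(3+r)\sigma_i,\qquad i=1,2.\tag{7}$$

**Step 2:** *Construct a log-concave law for $(z,s)$.*

The function $L(z)=\sup_af_{e_1}(a,z)$ is log-concave and integrable. By (3), for regular $z$,
$$12^{-1/2}f_0/\sigma_1\le L\le f_0/\sigma_1.$$
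Let $\nu$ have density proportional to $L(z)^\gamma e^{-\varepsilon s}$ on the convex set $\{(z,s):f_0(z)>0,\ s\ge\log(4/f_0(z))\}$. This density is log-concave.

Under $\nu$, the variable $r$ is exponential with rate $\varepsilon$ and independent of $z$. The marginal density of $z$ is proportional to $L^\gamma f_0^\varepsilon$, which is within a universal factor of $f_0\sigma_1^{-\gamma}$. Hence, for every $\phi\ge0$,
$$\mathbb E\phi(Z)\le C\,\mathbb E_\nu(\sigma_1^\gamma\phi)\big/\mathbb E_\nu\sigma_1^\gamma.\tag{8}$$

**Step 3:** *Bound the moments.*

By (7), Lemma 3 applies to $\varphi_1$ and $\varphi_2$. Let $a_1,a_2$ be the resulting numbers. The left inequality in (7) gives $\mathbb E_\nu\sigma_i^4\le Ca_i^4$.

The event $\{r\le2/\varepsilon\}$ has probability at least $3/4$, and on it $\sigma_i\ge c\varepsilon\varphi_i$. Thus $\sigma_1\ge c\varepsilon a_1$ with probability at least $1/4$, and $\mathbb E_\nu\sigma_1^\gamma\ge c\varepsilon a_1^\gamma$. Since the event is independent of $z$, we also have
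$$\tfrac34\,\mathbb E_\nu\sigma_2^{-\gamma}\le C\varepsilon^{-1}\mathbb E_\nu\varphi_2^{-\gamma}\le C\varepsilon^{-2}a_2^{-\gamma}.$$
Now (8) and Cauchy–Schwarz give
$$\mathbb E\{A(Z)^{-\gamma}\}\le C\frac{\mathbb E_\nu\sigma_2^{-\gamma}}{\mathbb E_\nu\sigma_1^\gamma}\le\frac{C}{\varepsilon^3(a_1a_2)^\gamma},\qquad\mathbb EA(Z)\le C\frac{\mathbb E_\nu(\sigma_1^{1+\gamma}\sigma_2)}{\mathbb E_\nu\sigma_1^\gamma}\le\frac{Ca_1a_2}\varepsilon.$$
Multiplying the first bound by the $\gamma$th power of the second proves the lemma. $\square$

### A.4 The Examples and Theorem 1

*Proof of Proposition 1.* Write $v=\|x\|^d$ and $\kappa(v)=\frac12(1-v)^{-1/2}$. Under $f^\circ$, the variable $v$ has density proportional to $(1-v^{2/d})^{-1/2}$ on $(0,1)$. Its ratio to $\kappa$ is nondecreasing, because $v^{2/d}$ is concave.

Let $h$ be an even log-concave function with $\int h\le1$. It is nonincreasing along rays from the origin, so it induces a nonincreasing density for $v$. Thus, for nondecreasing $\phi\ge0$,
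$$\int\phi(v)f^\circ\,dx\ge\int_0^1\phi\kappa\,dv,\qquad\int_{\|x\|<1}\phi(v)h\,dx\le\int_0^1\phi\,dv.\tag{9}$$

Fix $g\in\mathcal F_d$. First take $h(x)=\min\{g(x),g(-x)\}$ and $\phi=\mathbf 1\{v\ge3/4\}$. Then (9) gives
$$\tfrac12-\tfrac14\le\int(f^\circ-h)_+\le2\,\mathrm{TV}(f^\circ,g).$$

Next take $h(x)=\sqrt{g(x)g(-x)}$. Since $f^\circ$ is even, the arithmetic–geometric mean inequality gives $\int(f^\circ)^ph^{1-p}\le\int(f^\circ)^pg^{1-p}$. For $1<p<2$, put $I=\int_0^1\kappa^p=2^{1-p}/(2-p)$. By Hölder's inequality and both parts of (9),
$$I\le\int\kappa(v)^{p-1}f^\circ\,dx\le\Big(\int(f^\circ)^ph^{1-p}\Big)^{1/p}I^{1-1/p}.$$
Hence $R_p(f^\circ\|g)\ge(p-1)^{-1}\log I$, as claimed.

For $p=1$, the function $\kappa(v)h$ has mass at most one on the ball by (9). Jensen's inequality, followed by (9) with $\phi=\log(2\kappa)$, gives
$$R_1(f^\circ\|g)=\int f^\circ\log(f^\circ/h)\ge\int f^\circ\log\kappa(v)\,dx\ge\int_0^1\kappa\log\kappa=1-\log2.$$
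Finally, $R_2(f^\circ\|g)=\infty$ because $g$ is bounded and $f^\circ\notin L^2$. $\square$

*Proof of Proposition 2.* A $(d-2)$-dimensional projection of $U$ is uniform on a ball. Convolution preserves log-concavity, so $f_s\in\mathcal F_{d,d-2}$. The one-dimensional marginal densities of $U$, and hence those of $f_s$, are bounded by a constant $C_d$.

Fix $g\in\mathcal F_d$ and $s<1$. The convex set $\{g>s^{-1/4}\}$ has volume at most $s^{1/4}$. By John's theorem, it lies in a slab of width at most $C_ds^{1/(4d)}$. Outside this slab, split according to whether $|\|x\|-1|\le\sqrt s$. This gives
$$\int\min(f_s,g)\le C_ds^{1/(4d)}+C_ds^{1/4}+\mathbb P(\|G\|>s^{-1/2}).$$
The right side does not depend on $g$ and tends to zero. $\square$

*Proof of Theorem 1.* Recall that $R_p$ is nondecreasing in $p$. The upper bound in (a) follows from Theorem 2 with $\varepsilon=\min(2-p,1/2)$.

For the lower bound, put $x=\log\{1/(2-p)\}$. For $1<p<2$ we have $x/(p-1)\ge\max(1,x)$. So for all $1\le p<2$, Proposition 1 gives
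$$R_p(f^\circ\|\mathcal F_d)\ge(1-\log2)\max(1,x)\ge(1+x)/7.$$
The same proposition covers $p\ge2$ and the lower bound in (b). The upper bound in (b) follows from (a) and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-R_1}$. That inequality and Proposition 2 give (c). $\square$

### A.5 Bounds on Power

We use two groups of known results.

First, let $g\in\mathcal F_d$ have mean zero and identity covariance, and put $\xi(x)=(\|x\|^2-d)/\sqrt d$. Then $\sup g\le C^d$ (Klartag and Lehec, 2025a) and $\int\xi^2g\le C$ (Klartag and Lehec, 2025b). The $L^6$ and $L^2$ norms of a quadratic polynomial under a log-concave law agree up to a universal factor (Carbery and Wright, 2001). Hence $\int\xi^6g\le C$.

Second, let $P_m$ be the empirical law of $m$ points that affinely span $\mathbb R^d$, and let $\hat f$ be their log-concave MLE. The optimality conditions give $\int\hat f\log\hat f=P_m\log\hat f$, and $\int\psi\hat f\le P_m\psi$ for convex $\psi$ (Dümbgen et al., 2011, Remark 2.3). By Strassen (1965), there are then $W\sim\hat f$ and $Y\sim P_m$ with $\mathbb E(Y\mid W)=W$.

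*Proof of Theorem 3.* Theorem 2 provides $g\in\mathcal F_d$ with $\int(f^*)^{3/2}g^{-1/2}\le C$. Steps 1 and 2 compare full-dimensional likelihoods, and this comparison is affine invariant. In those steps we may therefore assume that $g$ has mean zero and identity covariance.

**Step 1:** *Find an event that controls all splits at once.*

Hölder's inequality gives $\int\xi^2f^*\le C(\int\xi^6g)^{1/3}\le C$. Also $\int f^*\log_+^2(f^*/g)\le C$, since $\int f^*(f^*/g)^{1/2}\le C$. By Chebyshev's inequality, there is an event $\mathscr E$ of probability at least $1-C/n$ on which the sample averages of $|\xi|$ and $\log_+(f^*/g)$ are at most $C$. On $\mathscr E$, the empirical law of every half of the sample satisfies
$$P_m\xi\le C,\qquad P_m\log(f^*/g)\le C.\tag{10}$$

**Step 2:** *Show that on $\mathscr E$, every half has $P_m\log\hat f\ge P_m\log f^*$.*

Suppose some half violates this inequality. Since $-\log g$ is convex, the optimality conditions and (10) give
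$$R_1(\hat f\|g)\le P_m\log\hat f-P_m\log g\le C.\tag{11}$$
Write $\mathrm h$ for differential entropy. By (11) and $\sup g\le C^d$, we have $\mathrm h(W)=-P_m\log\hat f\ge-Cd$.

The variable $Y$ takes $m$ values, and normal laws maximize entropy for a given second moment. Thus
$$\mathrm h(W)\le\log m+\mathrm h(W-Y\mid Y)\le\log m+\frac d2\log\frac{2\pi e\,\mathbb E\|Y-W\|^2}{d}.$$
It follows that $\mathbb E\|Y\|^2-\mathbb E\|W\|^2=\mathbb E\|Y-W\|^2\ge c\,d\,m^{-2/d}$. With (10), this yields
$$\int\xi\hat f\le C-c\sqrt d\,m^{-2/d}.\tag{12}$$

On the other hand, $\Phi(a)=\int_{\{\xi\le a\}}g$ is log-concave in $a$ by Prékopa's theorem. By Chebyshev's inequality, $\Phi(-b)\le1/4$ and $\Phi(b)\ge3/4$ for a universal $b$. Hence $\Phi(-a)\le Ce^{-ca}$ for $a\ge0$, and $\int e^{-\lambda\xi}g\le C$ for a universal $\lambda>0$. The variational inequality for KL divergence and (11) now give
$$-\lambda\int\xi\hat f\le R_1(\hat f\|g)+\log\int e^{-\lambda\xi}g\le C.$$
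Comparing with (12), we find that $m\ge(c_0d)^{d/4}$ for a universal $c_0>0$. This contradicts $m<n\le(cd)^{d/4}$ when the constant in the theorem is $c=c_0$.

**Step 3:** *Bound the rejection probability.*

Form $T_n'$ from $T_n$ by replacing $\hat f_0$ with the true density of $P_VY_1$ in every statistic (2). Conditioning on the split, $V$ and $\hat f_1$ shows that each modified statistic has expectation at most one. So $\mathbb ET_n'\le1$.

If $V\ne\mathbb R^d$, the true projected density is log-concave, and the replacement can only increase the statistic. If $V=\mathbb R^d$, the same holds on $\mathscr E$ by Step 2. Markov's inequality gives
$$\mathbb P(T_n\ge1/\alpha)\le\mathbb P(T_n'\ge1/\alpha)+\mathbb P(\mathscr E^c)\le\alpha+C/n.\qquad\square$$

*Proof of Proposition 3.* Let $B$ be the unit ball and $\rho=(3/4)^{1/d}$. Reject when all three of the following hold:

1. Every observation lies in $B$.
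2. The fraction of observations in $\rho B$ is below $17/32$.
3. The average of $Y_{2i-1}^TY_{2i}$ over $i\le n/2$ is below $1/10$.

The density $f^\circ$ has mean zero, and by (9) it gives $\rho B$ mass at most $1/2$. By Hoeffding's inequality, its power is at least $1-e^{-n/512}-e^{-n/400}$.

Under a log-concave null, condition on the first requirement. The observations are then iid from a log-concave density $g$ on $B$. Let $b$ be its mean, and put $\lambda=\rho^2$. Log-concavity and two applications of Jensen's inequality give
$$\int_{\lambda B+(1-\lambda)b}g\;\ge\;\lambda^d\int_Bg(x)^\lambda g(b)^{1-\lambda}dx\;\ge\;\lambda^d\exp\Big\{(1-\lambda)\Big(\log g(b)-\int g\log g\Big)\Big\}\;\ge\;\lambda^d=\frac9{16}.$$

If $\|b\|^2\le1/5$, then $\|b\|\le\rho/(1+\rho)$, so $\lambda B+(1-\lambda)b\subset\rho B$. In this case, the second requirement has probability at most $e^{-n/512}$. If $\|b\|^2>1/5$, the inner products have mean above $1/5$, and the third requirement has probability at most $e^{-n/400}$. $\square$
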